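# On the Limits of Locality in the Quadratic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Shortest Path Problem charges a path both for its arcs and for pairs of its arcs. It is NP-hard, but becomes easy on acyclic digraphs when only consecutive arcs interact. We determine how far this locality condition can be relaxed on acyclic digraphs with non-negative integer costs. First, the 3-adjacent problem, previously claimed to be polynomial, is strongly NP-hard on planar acyclic digraphs. We then define the *width* $k$ of an instance as the largest treewidth of the graph formed by a single $s$–$t$ path and its interactions. For fixed $k$ we give a pseudo-polynomial algorithm and an FPTAS. With $m$ arcs and 0–1 costs, the running time is $m^{k+O(1)}$. Unless FPT = W[1], no recursively enumerable family of interaction patterns of unbounded treewidth is tractable. For every $k\ge10$, the Strong Exponential Time Hypothesis excludes time $O(m^{k-3-\varepsilon})$, even on chains with at most three parallel arcs per stage. On such chains, the worst-case degree at which the RLT and sum-of-squares bounds become exact is $\Theta(k\log m)$.

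**Keywords:** Shortest Path Problem, Quadratic 0–1 optimization, Treewidth, Lower bounds

## 1 Introduction

Shortest paths are easy to compute because the cost of continuing a path does not depend on how its current node was reached. This property is lost when two arcs incur an extra cost for being used together, as with correlated travel times or reload costs. The resulting model is the Quadratic Shortest Path Problem (QSPP).

Rostami, Malucelli, Frey and Buchheim [21] proved that the QSPP is strongly NP-hard and proposed locality as a way around this. They reduced the adjacent case, in which only consecutive arcs interact, to a classical shortest path problem. They also stated that the $r$-adjacent case, in which interacting arcs lie on a common path of at most $r$ arcs, is polynomial for fixed $r$, and they derived Gilmore–Lawler type bounds for the general problem. The adjacent case was later shown to be NP-hard in the presence of cycles [11,20], while the reduction remains valid on acyclic digraphs. Further work studied linearizable instances [5,13] and semidefinite bounds [12].

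A related line of research concerns paths avoiding forbidden pairs, which amounts to asking for a path of quadratic cost zero. Kolman and Pangrác [14] solve this problem on acyclic digraphs in which no path contains two crossing pairs. Kováč [15] classifies it by the relative positions of the pairs in a topological order. Bodlaender, Jansen and Kratsch [3] solve the undirected version when the graph together with all its pairs has bounded treewidth. German [8] shows that bounded breadth-first width does not suffice.

In this paper we locate the limit of the locality approach on acyclic digraphs. We first show that the $r$-adjacent problem is NP-hard already for $r=3$. We then replace distance by the treewidth of the interactions along a single path, allowing different paths to have unrelated tree decompositions. Adjacent instances have width one, and the condition of [14] gives width at most two. Bounded width yields a pseudo-polynomial algorithm and an FPTAS. Assuming FPT ≠ W[1], it is also necessary, both for recursively enumerable families of interaction patterns and for the $r$-adjacent problem on recursively enumerable digraph classes closed under node duplication.

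Finally, we construct instances of any width $k\ge10$ that have only three choices per stage and yet encode $\Omega(k\log m)$ Boolean variables. Under the Strong Exponential Time Hypothesis (SETH), they show that the exponent of our algorithm is optimal up to an additive constant. They also show, unconditionally, that no fixed level of the RLT or sum-of-squares hierarchy is exact on instances of width ten.

## 2 Problem formulation and complexity

Let $G=(V,A)$ be an acyclic digraph with $m\ge2$ arcs, possibly parallel, and let $t\neq s$ be reachable from $s$. Each arc $e$ has a cost $c_e$, and each unordered pair of distinct arcs has a cost $q_{ef}$. All costs are integers in $[0,W]$, where $W\ge1$. With $X_{st}$ denoting the polytope of unit $s$–$t$ flows, the problem is

$$
\text{QSPP:}\qquad z^*=\min\Big\{\sum_{e}c_ex_e+\sum_{\{e,f\}}q_{ef}x_ex_f \;:\; x\in X_{st},\ x\text{ binary}\Big\}. \tag{1}
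$$

Two arcs *interact* if $q_{ef}>0$. As in [21, Definition 1], they are *$r$-adjacent* if some directed path of $G$ with at most $r$ arcs contains both. In the $r$-AQSPP, only $r$-adjacent arcs may interact.

**Theorem 1.** *The 3-AQSPP is strongly NP-hard on simple planar acyclic digraphs of maximum degree at most six.*

*Proof.* Vertex cover is NP-hard on planar graphs $H$ of maximum degree three [7]. Such a graph has a two-page book embedding that can be found in polynomial time [2]. That is, its vertices can be placed on a line, in the order $1,\dots,n$, and each edge drawn above or below the line without crossings.

Create nodes $a_1,z_1,b_1,\dots,a_n,z_n,b_n$, with $s=a_1$ and $t=b_n$. Add the arcs $e_i=(a_i,b_i)$, $(a_i,z_i)$ and $(z_i,b_i)$ for all $i$, and $(b_i,a_{i+1})$ for $i<n$. For each edge $\{i,j\}$ of $H$ with $j>i+1$, add a *shortcut* $(b_i,a_j)$. The digraph is acyclic and has maximum degree at most six. Placing its nodes on a line in the listed order, and each shortcut on the side of the corresponding edge, gives a planar drawing.

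Give $(a_i,z_i)$ cost 1 and each shortcut cost $n+1$. For each edge $\{i,j\}$ with $i<j$, put $q_{e_ie_j}=n+1$. These two arcs are 3-adjacent through $(b_i,a_j)$. All other costs are zero.

A path has cost at most $n$ exactly when it uses no shortcut and the indices of its nodes $z_i$ form a vertex cover. Its cost is then the size of that cover. □

The construction of [21] accounts for pairs that are close *along the chosen path*. It is therefore correct on layered digraphs, where every arc leads from one layer to the next. In general, two arcs can be close through a shortcut that the path does not use. This suggests measuring the structure of the interactions on each path directly.

**Definition 1.** The *interaction graph* $I(P)$ of an $s$–$t$ path $P$ has the arcs of $P$ as vertices. Two of them are joined if they are consecutive on $P$ or interact. The *width* of an instance is $\max_P\operatorname{tw}(I(P))$, where $\operatorname{tw}$ denotes treewidth.

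## 3 The quadratic shortest path problem of bounded width

Dynamic programming does not apply directly to instances of bounded width. A separator of $I(P)$ may stop being one when part of $P$ is replaced, because the new part can have new interactions. We avoid this difficulty with the expansion

$$
\prod_{\{e,f\}\subseteq P}y^{q_{ef}}=\sum_{F}\ \prod_{\{e,f\}\in F}\big(y^{q_{ef}}-1\big), \tag{2}
$$

where $F$ ranges over all sets of interacting pairs in $P$. This is the Mayer expansion of statistical physics. A term on the right imposes no condition on pairs outside $F$, so it factors along the separators of its own graph.

Since the terms have signs, each must be generated exactly once. For this we make the recursion of Arnborg, Corneil and Proskurowski [1] canonical, and check canonicity in monadic second-order logic (MSO). Logically defined decompositions appear in a different setting in [4], and bounding the treewidth of every run of a system is an idea used in verification [18].

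### 3.1 Counting configurations

Fix $k\ge1$. Add a cost-free arc before $s$ and another after $t$, and move $s$ and $t$ to the new ends. This does not affect whether the width is at most $k$. Number the arcs $1,\dots,m$ so that numbers increase along every path and the new arcs are $1$ and $m$.

A *step* is a pair $(e,f)$ such that $f$ starts where $e$ ends. A *chord* is an interacting pair. Steps and chords are called *links*, and a step and a chord on the same pair are different links. Each link has a weight in a commutative ring, and $\omega(E)$ denotes the product of the weights in a set $E$ of links.

A *configuration* consists of an $s$–$t$ path, all its steps, and any subset of its chords. We view it as a graph on the arcs of the path. Let $Z_k$ be the total weight of the configurations of treewidth at most $k$.

To compute $Z_k$ we need partial configurations. A *fragment* is a triple $\Phi=(S,C,E)$. Its *boundary* $S$ and its non-empty *interior* $C$ are disjoint subsets of $\{1,\dots,m\}$, and $E$ is a set of links on $S\cup C$, each with an end in $C$. We require:

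- **(F1)** $C$ induces a connected graph, and every element of $S$ is an end of a link in $E$.
- **(F2)** The steps in $E$ are exactly the pairs of consecutive elements of $S\cup C$ that meet $C$. In particular, all such pairs are steps.
- **(F3)** If the least element of $S\cup C$ lies in $C$, it is $1$. If the greatest lies in $C$, it is $m$.

The weight of $\Phi$ is $\omega(E)$. The fragments with empty boundary are exactly the configurations.

The set $S$ divides $\{1,\dots,m\}\setminus S$ into $|S|+1$ possibly empty intervals, its *gaps*. A gap is *occupied* if it meets $C$, and the *region* of $\Phi$ is the union of the occupied gaps. A fragment is *good* if $|S|\le k$ and its graph has treewidth at most $k$ after $S$ is made a clique.

For $v\in C$, let $C_1,\dots,C_p$ be the components of $C\setminus\{v\}$. The *pieces at $v$* are the triples $\Phi_i=(S_i,C_i,E_i)$, where $S_i$ is the set of neighbours of $C_i$ outside $C_i$, and $E_i$ is the set of links of $E$ meeting $C_i$.

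**Lemma 1.** *Let $\Phi=(S,C,E)$ be a fragment.*

*(a) For $v\in C$, every piece at $v$ is a fragment with $v\in S_i\subseteq S\cup\{v\}$. Its occupied gaps are gaps of $S\cup\{v\}$, and different pieces occupy different gaps.*

*(b) If $\Phi$ is good, then for some $v\in C$ all pieces at $v$ are good.*

*Proof.* (a) By (F2), the elements of $C\setminus\{v\}$ in one gap of $S\cup\{v\}$ form a path of steps. They therefore lie in one component $C_i$, and the elements bounding the gap lie in $S_i$. This proves the claims about gaps. It also shows that each element of $C_i$ has the same predecessor and successor in $S_i\cup C_i$ as in $S\cup C$, so (F2) and (F3) are inherited. Condition (F1) holds by definition, and $v\in S_i$ because $C$ is connected.

(b) The graph of $\Phi$, with $S$ made a clique, has a chordal supergraph $\Gamma$ on the same vertices with cliques of size at most $k+1$. Take a perfect elimination ordering of $\Gamma$ that ends with $S$. In this ordering, let $v$ be the last element of $C$, and let $v_i$ be the last element of the component $C_i$ of $C\setminus\{v\}$.

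Every $u\in S_i$ comes after $v_i$ and is joined to it by a path whose inner vertices come before $v_i$. A shortest such path in $\Gamma$ is a single edge, since otherwise its earliest inner vertex could be bypassed. Thus $S_i$ consists of later neighbours of $v_i$, and $S_i\cup\{v_i\}$ is a clique of $\Gamma$. Hence $|S_i|\le k$ and $\Phi_i$ is good. □

The smallest $v$ with the property in (b) is the *pivot* of the good fragment.

We regard a fragment as a relational structure on $S\cup C$. It has one relation for the steps in $E$, one for the chords in $E$, and unary predicates marking $1$ and $m$. The elements of $S$, in increasing order, are distinguished. Its *type* of rank $\rho$ is the set of MSO formulas of quantifier rank at most $\rho$ that it satisfies. We use three standard facts.

- **(L1)** For given $\rho$ and a given number of distinguished elements, the types belong to a finite, computable set [19].
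- **(L2)** Suppose two structures meet only in elements distinguished in both. Then the type of their union, for any tuple of their distinguished elements, is computable from the two types and the list of identifications [19].
- **(L3)** "Treewidth at most $k$" is expressed by an MSO sentence computable from $k$. This holds because the forbidden minors have computably bounded size [16].

**Lemma 2.** *For a computable function $g$, the value $Z_k$ can be computed with $g(k)m^{k+1}$ ring operations and $g(k)m^{k+O(1)}$ further time.*

*Proof.* The rank $\rho$ is chosen below. Let $Z(S,\tau)$ be the total weight of the good fragments with boundary $S$ and type $\tau$. Then $Z_k=\sum_\tau Z(\emptyset,\tau)$. The pair $(S,\tau)$ determines the occupied gaps, because the type records which elements of $S$ have an entering or a leaving step.

For $|S|\le k$, a *scheme* for $S$ consists of:

- an element $v\notin S$, for which we write $B=S\cup\{v\}$;
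- a set $E_0$ of links between $v$ and $S$;
- a possibly empty set of pairs $(S_i,\tau_i)$ with $v\in S_i\subseteq B$ and $|S_i|\le k$.

Each pair must occupy at least one gap, all its occupied gaps must be gaps of $B$, and no gap may be occupied twice. There are thus at most $k+2$ pairs.

Given a scheme, choose for each $i$ a good fragment $\Phi_i=(S_i,C_i,E_i)$ of type $\tau_i$. By the gap condition, the interiors are disjoint from each other and from $B$. Form

$$
\Phi=\Big(S,\ \{v\}\cup\bigcup_iC_i,\ E_0\cup\bigcup_iE_i\Big)
$$

and consider the statement

$$
\Phi\text{ is a good fragment with pivot }v. \tag{3}
$$

This is an MSO property of $\Phi$ with $B$ distinguished. Indeed, the elements in each occupied gap form a path of steps attached to the elements bounding that gap. The numerical order on $\Phi$ is therefore the transitive closure of the steps and the order of $B$, and so it is MSO-definable. Conditions (F1)–(F3), the pieces at any element, and, by (L3), their goodness are then definable as well.

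The formula for (3) depends only on $k$, on $|B|$ and on the position of $v$ in $B$. Let $\rho\ge1$ bound the quantifier ranks of these finitely many formulas. By (L2), the truth of (3) and the type of $\Phi$ can be computed from the scheme alone. Call the scheme *valid for $\tau$* if it yields (3) and type $\tau$.

When (3) holds, (F1) shows that the pieces of $\Phi$ at its pivot are exactly the chosen $\Phi_i$. Conversely, by Lemma 1, the pivot and pieces of any good fragment define a valid scheme and a choice of fragments. This correspondence is a bijection, and the sets $E_0,E_1,\dots$ are disjoint. Hence

$$
Z(S,\tau)=\sum_{\text{schemes for }S\text{ valid for }\tau}\omega(E_0)\prod_iZ(S_i,\tau_i). \tag{4}
$$

Schemes containing a pair realized by no good fragment contribute zero. In every other term, the region of each $(S_i,\tau_i)$ is a proper subset of the region of $(S,\tau)$, since it omits $v$. We keep only schemes with this property and evaluate (4) in order of increasing region size.

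There are at most $(k+1)m^k$ sets $S$ and at most $m$ choices of $v$. By (L1), the number of remaining choices is bounded by a computable function of $k$. □

### 3.2 An exact algorithm and an approximation scheme

**Theorem 2.** *For a computable function $g$, one can decide in time $g(k)m^{k+O(1)}W^{O(1)}$ whether an acyclic instance has width at most $k$. If it does, one can find an optimal path and count the $s$–$t$ paths of each cost within the same bound. The constants in the exponents are absolute.*

*Proof.* First give every link weight $1\in\mathbb Z$. Deleting a chord lowers the treewidth by at most one, and a configuration without chords has treewidth one. So the width exceeds $k$ exactly when some configuration has treewidth $k+1$, that is, when $Z_{k+1}\ne Z_k$.

Suppose the width is at most $k$. Work in $\mathbb Z[y]$, giving a step $(e,f)$ weight $y^{c_f}$ and a chord $\{e,f\}$ weight $y^{q_{ef}}-1$. Every configuration contributes to $Z_k$, and $c_1=0$. By (2),

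$$
Z_k=\sum_P y^{\operatorname{cost}(P)}.
$$

There are $2^{O(m^2)}$ fragments, so the polynomials in (4) have degree $O(m^2W)$ and coefficients of $O(m^2)$ bits. Lemma 2 gives the running time. An optimal path is recovered by deleting arcs one at a time whenever this preserves the optimum. Deletions do not increase the width. □

**Corollary 1.** *For every fixed $k$, the QSPP on acyclic instances of width at most $k$ has an FPTAS.*

*Proof.* The case $z^*=0$ is detected and solved by replacing every positive coefficient by 1. Otherwise, guess the largest coefficient $\mu$ paid by an optimal path, so that $\mu\le z^*\le m^2\mu$. Put $\eta=\varepsilon\mu/m^2$ and replace each coefficient $a$ by

$$
\min\{\lfloor a/\eta\rfloor,\ \lceil m^4/\varepsilon\rceil+1\}.
$$

The width does not increase, so Theorem 2 applies. The new optimum is at most $z^*/\eta\le m^4/\varepsilon$. A path attaining it therefore pays no truncated coefficient, and its original cost is at most $z^*+m^2\eta\le(1+\varepsilon)z^*$. □

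### 3.3 The boundary of tractability

We now consider two ways of restricting where interactions may occur, with no restriction on their values.

A *pattern* is a graph on $\{1,\dots,\ell\}$ containing all edges $\{i,i+1\}$. For a class $\mathcal H$ of patterns, QSPP$(\mathcal H)$ consists of the acyclic instances in which every $I(P)$, numbered along $P$, is a spanning subgraph of a member of $\mathcal H$.

For a path $P$ in an acyclic digraph, let $J_r(P)$ be the graph on the arcs of $P$ that joins the $r$-adjacent pairs. *Duplicating* a node means adding a new node with the same predecessors and successors.

**Theorem 3.** *Consider either of the following problems.*

*(a) QSPP$(\mathcal H)$, for a recursively enumerable class $\mathcal H$ of patterns.*

*(b) The $r$-AQSPP, for fixed $r\ge2$, on a recursively enumerable class $\mathcal G$ of simple acyclic digraphs closed under node duplication. In this case let $\mathcal H$ consist of the graphs $J_r(P)$ for all directed paths $P$ in members of $\mathcal G$.*

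*If $\mathcal H$ has bounded treewidth, the problem has a pseudo-polynomial algorithm and an FPTAS. Otherwise, unless FPT = W[1], no polynomial-time algorithm decides whether $z^*=0$, even for 0–1 costs.*

*Proof.* The first claim follows from Theorem 2 and Corollary 1.

For the second we use Grohe's theorem [10]. For any recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction with its constraint graph in that class is W[1]-hard, parameterized by the number of variables. We apply it to the members of $\mathcal H$ with their last vertex deleted.

Given such a constraint problem with domain $\Delta$, find by enumeration a digraph $D$ and a path $P=(e_1,\dots,e_\ell)$, with $e_i=(v_{i-1},v_i)$, that give rise to its constraint graph. In case (a), $D$ is the path itself, and in case (b), $D\in\mathcal G$. The time needed depends only on the constraint graph. The variables are identified with $1,\dots,\ell-1$.

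Replace each inner node $v_i$ by copies $(v_i,a)$, $a\in\Delta$, and put $s=v_0$ and $t=v_\ell$. Copies of arcs of $P$ get linear cost 0, and all other arcs get linear cost 1. Consider copies of $e_i$ and $e_j$ that lie on a common path and have heads $(v_i,a)$ and $(v_j,b)$. They get quadratic cost 1 if $(a,b)$ violates a constraint on $i,j$. All other quadratic costs are zero. Paths of cost zero then correspond to satisfying assignments.

In case (a), every interaction graph is a spanning subgraph of the pattern. In case (b), the new digraph lies in $\mathcal G$. Interacting copies of $e_i$ and $e_{i+1}$ are consecutive. For interacting copies of $e_i$ and $e_j$ with $j>i+1$, the digraph $D$ has a $v_i$–$v_{j-1}$ path with between 1 and $r-2$ arcs, and this path lifts to any copies of its ends. So the instance is $r$-adjacent.

A polynomial-time algorithm would thus make the constraint problem fixed-parameter tractable. □

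For $r=3$, the criterion in (b) says that the nodes of every directed path induce a subgraph of bounded treewidth. To pass between the two kinds of decomposition, replace each node in a bag by its incident path arcs, or each arc by its two ends.

## 4 Lower bounds on chains

A *chain* is a series of *stages*, each consisting of at most three parallel arcs. A path chooses one arc per stage, so all interaction graphs can be viewed on the common vertex set of stages. If their union has treewidth $k$, ordinary dynamic programming takes time $2^{O(k)}m^{O(1)}$. One might expect a similar bound for chains of width $k$.

We show that such chains can be much harder. The reason is that $h$ bits can be carried along a single line of stages, at $h$ different scales, while the interactions on any one path keep constant treewidth. The arrangement of scales resembles the layered wheels of [23]. The repetition of the formula is a device from [17].

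Fix $k\ge10$. Let $\varphi$ be a CNF formula with $N$ variables, $M\ge1$ literal occurrences and no empty clause. Put $\kappa=k-3$ and $h=\lceil N/\kappa\rceil$. After adding unused variables, name the variables $\xi_{a,j}$, with $1\le a\le\kappa$ and $0\le j<h$. Write $\varphi$ down $N+1$ times, and call each repetition a *round*. Let $\lambda_1,\dots,\lambda_T$ be the resulting list of literal occurrences, where $T=(N+1)M$.

All linear costs are zero. The pairs declared below to *conflict* have quadratic cost 1, and all other pairs have cost zero.

*Data tracks.* For $a=1,\dots,\kappa$, track $a$ has stages at positions $0,1,\dots,T2^h$. A multiple of $2^h$ has a single arc. An odd multiple $p$ of $2^j$, with $j<h$, is a *copy* of $\xi_{a,j}$ and has two arcs, labelled 0 and 1. Arc 1 at $p$ conflicts with arc 0 at the next copy $p+2^{j+1}$, if that copy exists. We call this pair of stages a *hop of level $j$*. The positions strictly between $(i-1)2^h$ and $i2^h$ form *window $i$*.

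*Control track.* Track 0 has stages $1,\dots,T$. Stage $i$ has arcs labelled *earlier*, *now* and *later*, which indicate where its clause is satisfied. We omit *earlier* if $\lambda_i$ is the first literal of its clause, and *later* if it is the last. The arc *later* at stage $i$ conflicts with *earlier* at stage $i+1$. If $\lambda_i$ is a literal of $\xi_{a,j}$, then *now* at stage $i$ conflicts with the arc that falsifies $\lambda_i$ at position $(i-1)2^h+2^j$ of track $a$.

The instance $\mathcal I_k(\varphi)$ joins the tracks $0,1,\dots,\kappa$ in series, traversing even tracks in increasing order of position and odd tracks in decreasing order. Its number of arcs satisfies

$$
m\le 2\kappa(T2^h+1)+3T\le 10k(N+1)M\,2^{N/(k-3)}. \tag{5}
$$

An assignment $\xi$ defines a path $P(\xi)$ as follows. Every copy takes the value of its variable. Each clause uses *now* at its first true literal, or at its last literal if none is true. It uses *later* before that stage and *earlier* after it.

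**Lemma 3.** *The cost of $P(\xi)$ is $N+1$ times the number of clauses of $\varphi$ violated by $\xi$. Moreover, $\mathcal I_k(\varphi)$ has optimum zero if and only if $\varphi$ is satisfiable.*

*Proof.* The only conflicts on $P(\xi)$ come from the arcs *now* of violated clauses. This proves the first claim and one direction of the second.

Consider any path of cost zero. The values chosen at successive copies of a variable are non-decreasing, so each variable is non-constant on the windows of at most one round. In some round, therefore, all $N$ original variables are constant.

Every clause of that round uses an arc *now*. Otherwise it would begin with *later* and end with *earlier*, and would contain a conflict. The literal at which *now* is used is true under the constant values, so these values satisfy $\varphi$. □

**Lemma 4.** *The instance $\mathcal I_k(\varphi)$ has width at most $k$.*

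*Proof.* Fix any path $P$. Call a hop *active* if $P$ uses both of its conflicting arcs. We first work on one data track.

For each dyadic interval $D=[i2^j,(i+1)2^j]$ of the track, with $0\le j\le h$, we define a half-integer $\gamma(D)\in D$ over which no active hop of level less than $j$ passes. For $j=0$, take the midpoint. For $j\ge1$, the midpoint $p$ of $D$ is a copy of level $j-1$.

- If $P$ uses arc 1 at $p$, the hop entering $p$ from the left is inactive or absent. Let $\gamma(D)$ be the point already defined for the left half of $D$.
- If $P$ uses arc 0 at $p$, the hop leaving $p$ to the right is inactive or absent. Use the point of the right half.

No other hop of level $j-1$ passes over the chosen half, so the required property follows by induction.

For fixed $j$, the points $\gamma(D)$ cut the track into *$j$-blocks*. Each $j$-block contains exactly one multiple of $2^j$, its *centre*. The cuts of level $j+1$ are among those of level $j$. Hence a $(j+1)$-block with centre $p$ is a union of at most three $j$-blocks, its *children*, whose centres lie in $\{p-2^j,p,p+2^j\}$. The 0-blocks are single stages.

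The *terminals* of a block are its leftmost stage, its rightmost stage and its centre. Any track edge or active hop that leaves a $j$-block does so at a terminal. Indeed, active hops of level less than $j$ do not cross its cuts, and all other hops have their ends at multiples of $2^j$.

Consider the tree of blocks inside an $h$-block. Give each leaf its own stage as a bag, and give every other block the terminals of its children. Each edge inside the $h$-block lies in the bag of the lowest block containing both its ends. A terminal of a block is also a terminal of the child containing it, so the bags containing a given stage are connected. We obtain a tree decomposition with bags of size at most 9, whose root bag contains the terminals of the $h$-block.

Let $Q_{a,i}$ be the $h$-block of track $a$ with centre $i2^h$, for $0\le i\le T$. Control stage $i$ interacts with data stages only in window $i$, and hence only in blocks $Q_{a,i-1}$ and $Q_{a,i}$. Add the control stages $i$ and $i+1$, where they exist, to all bags of $Q_{a,i}$. These bags now have size at most 11.

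We join the decompositions by a sweep. Place a marker at position 0 of each data track. For $i=0,\dots,T$, and for each $i$ for $a=1,\dots,\kappa$, create a bag consisting of:

- the $\kappa$ marked stages, one of which is the leftmost stage of $Q_{a,i}$;
- the control stages $i$ and $i+1$, where they exist;
- the rightmost stage of $Q_{a,i}$ and, if $i<T$, the leftmost stage of $Q_{a,i+1}$.

Attach the root bag of $Q_{a,i}$ to this bag. Then move the marker of track $a$ to the leftmost stage of $Q_{a,i+1}$, or to the right end of the track if $i=T$. Join the sweep bags into a path in order of creation.

Every stage occurs in a connected set of bags. The sweep bags cover the edges of the control track and the edges between consecutive $h$-blocks. Because the tracks alternate in direction, the series connection between two tracks joins either two left ends of data tracks or two right ends. It is therefore covered by the first or the last sweep bag.

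Sweep bags have size at most $\kappa+4=k+1$. Thus $\operatorname{tw}(I(P))\le\max\{k,10\}=k$. □

### 4.1 A lower bound on the running time

SETH implies that, for every $\varepsilon>0$, CNF satisfiability cannot be decided in time $2^{(1-\varepsilon)N}M^{O(1)}$.

**Theorem 4.** *Assume SETH, and fix $k\ge10$ and $0<\varepsilon<1$. No algorithm decides in time $O(m^{k-3-\varepsilon})$ whether $z^*=0$ on chains of width at most $k$, even if $c=0$ and $q$ is 0–1 valued.*

*Proof.* The instance $\mathcal I_k(\varphi)$ can be written down in time $m^2(NM)^{O(1)}$. By Lemmas 3 and 4 and inequality (5), such an algorithm would decide $\varphi$ in time $2^{(1-\varepsilon/(k-3))N}(NM)^{O(1)}$. □

The exponent $k+O(1)$ in Theorem 2 is thus optimal up to an additive constant. Parallel arcs are not essential here. Subdividing every arc, and keeping its costs on the first half, gives a simple series-parallel digraph with $2m$ arcs and the same bound on the width.

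### 4.2 The degree required by lower bounding schemes

For $d\ge2$, consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $d$ in the arc variables, reduced by $x_e^2=x_e$, with the following properties:

- $\tilde{\mathbb E}[1]=1$;
- $\tilde{\mathbb E}$ vanishes on each flow equation multiplied by a polynomial of degree at most $d-1$;
- $\tilde{\mathbb E}$ is non-negative on every product of at most $d$ factors $x_e$ or $1-x_e$.

Let $\mathrm{RLT}_d$ be the least value that such a functional gives to the objective of (1). This is the reformulation-linearization, or Sherali–Adams, bound of degree $d$. Define $\mathrm{SOS}_d$ by also requiring $\tilde{\mathbb E}[u^2]\ge0$ whenever $\deg u\le d/2$. Then

$$
0\le\mathrm{RLT}_d\le\mathrm{SOS}_d\le z^*.
$$

The Gilmore–Lawler bound and its iterated version from [21] are at most $\mathrm{RLT}_2$ [13], and the semidefinite bounds of [12] are at most $\mathrm{SOS}_2$. The bound of [21] based on two consecutive arcs is at most $\mathrm{RLT}_3$. Indeed, conditioning $\tilde{\mathbb E}$ on these arcs gives a feasible point of their subproblem, and the values $\tilde{\mathbb E}[x_ex_f]$ form a unit flow in the auxiliary graph of [21].

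**Theorem 5.** *There are absolute constants $\delta,K>0$ with the following properties.*

*(a) For every $k\ge10$ there are arbitrarily large chains of width at most $k$, with 0–1 costs, such that $z^*\ge1$ and $\mathrm{SOS}_d=0$ for all $2\le d\le\delta k\log_2m$.*

*(b) For every $k\ge1$ and every chain of width at most $k$, we have $\mathrm{RLT}_d=z^*$ for all $d\ge Kk\log_2m$. Such a chain can be solved exactly with $m^{O(k)}$ arithmetic operations, independently of $W$.*

*Proof.* (a) We use the following result of Grigoriev [9] and Schoenebeck [22]. For some $\alpha>0$ and infinitely many $N$, there is an unsatisfiable 3-CNF formula $\varphi$ with $N$ variables and $O(N)$ clauses, together with a linear functional $\mathcal L$ on multilinear polynomials of degree at most $\alpha N$. It satisfies $\mathcal L[1]=1$ and $\mathcal L[u^2]\ge0$ for $\deg u\le\alpha N/2$, and it vanishes on the violation indicator of every clause.

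Take $\mathcal I_k(\varphi)$, which has $z^*\ge1$ by Lemma 3. Set the unused variables to zero, and let $x(\xi)$ be the incidence vector of $P(\xi)$. Each coordinate depends on at most three variables. For $d\le\alpha N/6$, define

$$
\tilde{\mathbb E}[u]=\mathcal L\big[u(x(\xi))\big].
$$

The flow equations and the identities $x_e^2=x_e$ hold for every $\xi$, so $\tilde{\mathbb E}$ respects them. It is non-negative on squares. A product of at most $d$ factors $x_e$ or $1-x_e$ becomes a 0–1 valued function of degree at most $3d\le\alpha N/2$. This function equals its square, so its value is non-negative too. By Lemma 3, the objective has value zero.

For large $N$, inequality (5) gives $\log_2m\le N/(k-3)+O(\log(kN))\le2N/k$. We may therefore take $\delta=\alpha/12$.

(b) Let $H$ be the union of all interaction graphs, viewed on the stages. We show that $\operatorname{tw}(H)=O(k\log m)$.

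A *split* is a partition $(X,S,Y)$ of the stages such that $|S|\le k+1$ and no stage of $X$ is consecutive to a stage of $Y$. There are at most $R=(m+1)^{k+1}2^{k+2}$ splits. Put $\nu=\lceil9\ln R\rceil+1=O(k\log m)$. Call a split *heavy* if $H$ has a matching of $\nu$ edges between $X$ and $Y$.

Choose a path $P$ by picking an arc uniformly and independently at each stage. The edges of such a matching belong to $I(P)$ independently, each with probability at least $1/9$. All of them are missing with probability at most $e^{-\nu/9}<1/R$. Hence there is a path $P$ for which $I(P)$ has an $X$–$Y$ edge in every heavy split.

Let $U$ be any set of stages. Since $\operatorname{tw}(I(P))\le k$, there is a split with no $X$–$Y$ edge in $I(P)$ and with $|X\cap U|,|Y\cap U|\le\frac23|U|$ [6, Chapter 7]. This split is not heavy. By Kőnig's theorem, fewer than $\nu$ stages cover all $X$–$Y$ edges of $H$. Thus every $U$ has a $\frac23$-balanced separator in $H$ of size at most $k+\nu$. It follows that $\operatorname{tw}(H)=O(k+\nu)$ [6, Chapter 7].

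We finish by the junction tree argument [24]. If $d\ge\max\{2,\operatorname{tw}(H)+1\}$, a feasible functional defines consistent probability distributions on the arc choices in the bags of an optimal tree decomposition of $H$. Gluing them along the tree gives a distribution on paths whose expected cost is the value of the functional. Hence $\mathrm{RLT}_d\ge z^*$.

Finally, a decomposition of width $O(\operatorname{tw}(H))$ can be found in time $2^{O(\operatorname{tw}(H))}m^{O(1)}$ [6, Chapter 7]. Dynamic programming over it uses $m^{O(k)}$ operations. □

## 5 Conclusion

On acyclic digraphs, short distances between interacting arcs do not make the QSPP tractable. In the two settings of Theorem 3, and assuming FPT ≠ W[1], the deciding quantity is the treewidth of the interactions along a single path. Under SETH, the dependence of the running time on this width is determined up to an additive constant in the exponent. Already at width ten, the tractable instances include examples on which the Gilmore–Lawler bounds considered above, and all RLT and sum-of-squares bounds of sublogarithmic degree, are zero while the optimum is positive.

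Two limitations remain. Our exact algorithm for general acyclic digraphs is pseudo-polynomial, and we do not know whether bounded width permits polynomial time for costs encoded in binary, as it does on chains. Also, the function $g$ in Theorem 2 comes from logical types and is far too large for practical use. An explicit canonical decomposition might remove this second obstacle.
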